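\documentclass[12pt]{article}
\usepackage[round,sort,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\av}{av}

\title{Subthreshold Allee Plasticity with Weak Decay Attains the Perceptron Capacity without an Error Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Allee rule of synaptic plasticity multiplies a Hebbian update by a factor that vanishes when the norm of the weights reaches a threshold. With the output clamped to its target, the rule never evaluates the neuron's response to a pattern. We prove that it nevertheless corrects errors when it is run below the threshold, with either sign, and a weak passive decay is added. Suppose that the patterns are separable with maximal margin $\kappa_*$ and that the margin parameter $\kappa$ of the rule lies in $[-\kappa_*/2,\kappa_*)$. If they are shown in random order for exponential times of mean $T$, then as the decay tends to zero the stationary weights converge to the analytic center of the weights with margin $\kappa-1/(2T)$. For cyclic presentation we give a polynomial-time convergence bound. For random binary patterns on $N$ synapses and suitable polynomially bounded parameters, the rule stores $\alpha N$ patterns without error, with high probability, for every $\alpha<2$. With the Hebbian sign it attains Gardner's capacity at every nonnegative margin. For fixed $\kappa<1/(2T)$, the weak-decay limit has a sharp storage threshold of order $N/\sqrt{\ln N}$.
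\end{abstract}

\section{Introduction}

Synaptic plasticity is the change of the connections between neurons in response to activity, and a basic test of a plasticity rule is the number of associations that it stores without error. For a neuron with $N$ synapses and dense random patterns, the classical rules fall into two groups. The Hebb rule only accumulates products of pre- and post-synaptic activities. It fails on some linearly separable tasks (\cite{Baldi2016}) and stores about $N/(2\ln N)$ patterns (\cite{McEliece1987}). The perceptron rule (\cite{Rosenblatt1958,Novikoff1962}) learns every separable task and so reaches the optimal number $2N$ (\cite{Cover1965,Gardner1988}), but it must compare the neuron's response with the target. Several rules avoid an explicit comparison. They include the rule of \cite{Storkey1997} and the three-threshold rule of \cite{Alemi2015}, which comes close to the optimum in simulations. Both still read the summed synaptic input, or local field, produced by the current pattern.

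The Allee rule (\cite{Kwessi2022}) multiplies the rule of \cite{Oja1982} by $1-A/\|\mathbf W\|^2$, where $\mathbf W$ is the weight vector and $A$ is a threshold. A related norm-dependent learning rate was used to speed up unsupervised learning by \cite{Journe2023}. \cite{Kwessi2025} proposed that the Allee factor raises memory capacity and robustness to noise, and that temporal structure improves both. The evidence given there is numerical, and the simulated accuracy of the basic rule is close to that of the Hebb rule. There is also a reason for doubt. The factor is common to all synapses and does not depend on the pattern being shown, so for a single pattern it only reparametrizes time.

In this paper we show that the factor does raise the capacity, up to the optimum. The effect occurs below the threshold, the region associated with extinction in \cite{Kwessi2025}. The distance from the threshold shrinks while a well-stored pattern is shown and grows while a poorly stored one is shown. If each pattern is held long enough, this distance takes over the role of the error signal. We clamp the output, add a weak decay, and allow either sign of the rule. For separable patterns and parameters satisfying condition \eqref{H} below, the contributions are these.

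\noindent 1) Under random presentation with any mean duration $T$, we identify the long-run weights exactly in the limit of weak decay. They maximize a logarithmic barrier in which $T$ shifts the margin by $1/(2T)$ (Theorem \ref{thm:limit}).

\noindent 2) Under cyclic presentation, with polynomially long presentations and polynomially weak decay, the rule reaches its margin in polynomial time and keeps it forever (Theorem \ref{thm:cyclic}).

\noindent 3) For random binary patterns and suitable parameters, both signs have capacity $2N$, and the Hebbian sign attains Gardner's capacity at every nonnegative margin (Theorem \ref{thm:gardner}). To our knowledge, no rule that reads neither the neuron's response nor its local field was known to do this.

\noindent 4) When the parameters are fixed and the shifted margin is negative, the weak-decay limit has a sharp storage threshold on the scale $N/\sqrt{\ln N}$ (Theorem \ref{thm:sub}). For the Hebbian sign this gives a critical presentation time at which the capacity becomes linear.

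Section \ref{sec:methods} sets up the model and explains the mechanism. Section \ref{sec:results} states the results and Section \ref{sec:disc} discusses their scope. All proofs are in the Appendix.

\section{Materials and Methods}\label{sec:methods}

\subsection{Model description}

A neuron has to associate inputs $\mathbf u^\mu\in\R^N$ with outputs $v^\mu\in\{-1,1\}$, for $1\le\mu\le P$. During learning the output is clamped to its target, as in the retrieval experiments of \cite{Kwessi2025}. The weights obey
\begin{equation}\label{eq:W}
\tau\frac{d\mathbf W}{dt}=\theta\, v\left(\mathbf u-K^{-1}\mathbf Wv\right)\varphi\!\left(\frac{\|\mathbf W\|^2}{A}\right)-\frac{\eps}{\sqrt A}\mathbf W,
\qquad \varphi(y)=\frac{1-y}{\max(y,y_0)},
\end{equation}
in the forward invariant region $\|\mathbf W\|^2\le A$. Here $A>0$, $0<K\le\infty$, $\theta\in\{-1,1\}$, and $\eps\ge0$ is a passive decay rate. The cutoff $y_0\in(0,1/2]$ is arbitrary and only removes the singularity at $\mathbf W=0$.

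For $\theta=-1$, $\eps=0$ and $\|\mathbf W\|^2\ge y_0A$, equation \eqref{eq:W} is the single-neuron Allee rule of \cite{Kwessi2022,Kwessi2025}. Below the threshold that rule is anti-Hebbian. The choice $\theta=1$ reverses it, and we call this the Hebbian sign. At retrieval the neuron outputs $\operatorname{sign}(\theta\,\mathbf W\cdot\mathbf u)$, so for $\theta=-1$ the projection is read with an inhibitory sign.

Put $w=\theta\mathbf W/\sqrt A$ and $\xi^\mu=v^\mu\mathbf u^\mu$, and measure time in units of $\tau\sqrt A$. If $\mu(t)$ is the pattern shown at time $t$, we obtain
\begin{equation}\label{eq:w}
\frac{dw}{dt}=\varphi(|w|^2)\left(\xi^{\mu(t)}-\kappa w\right)-\eps w,\qquad \kappa=\frac{\theta\sqrt A}{K},
\end{equation}
on the closed unit ball $\B$. We consider two schedules. Neither depends on the state of the neuron.

\noindent{\bf Random presentation.} At the points of a Poisson process of rate $1/T$, the index $\mu$ is redrawn uniformly from $\{1,\dots,P\}$.

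\noindent{\bf Cyclic presentation.} The patterns are shown in turn, each for a time $T$.

The margin of pattern $\mu$ is $h_\mu(w)=\xi^\mu\cdot w$, and the pattern is \emph{stored} if $h_\mu(w)>0$. Let $\kappa_*=\max_{w\in\B}\min_\mu h_\mu(w)$. Our standing condition is
\begin{equation}\label{H}
\kappa_*>0,\qquad -\kappa_*/2\le\kappa<\kappa_*,
\end{equation}
and we put $\Delta=\kappa_*-|\kappa|>0$. We write $\av f_\mu=P^{-1}\sum_\mu f_\mu$. For $\sigma<\kappa_*$ define
\[
c(\sigma)=\operatorname*{arg\,max}_{w\in\B}\ \av\ln\left(h_\mu(w)-\sigma\right),
\]
where the logarithm of a nonpositive number is $-\infty$. By Lemma \ref{lem:center}, this is a single unit vector, and all its margins exceed $\sigma$. We call it the analytic center at margin $\sigma$. Such centers come from interior-point optimization (\cite{Sonnevend1986}) and have been proposed as classifiers (\cite{Trafalis2002}).

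\subsection{Intuition behind the mechanism}

This subsection is heuristic and is not used in the proofs. Near the threshold write $1-|w|^2=\eps\Gamma$. To leading order $w$ is frozen, and
\[
\frac{d\Gamma}{dt}=2-2\left(h_{\mu(t)}-\kappa\right)\Gamma .
\]
Under random presentation, the mean $x_\mu$ of $\Gamma$ while pattern $\mu$ is shown should satisfy
\[
0=2-2(h_\mu-\kappa)x_\mu+\frac{\av x_\nu-x_\mu}{T},\qquad\text{so that}\qquad
x_\mu\propto\frac1{h_\mu-\kappa+\frac1{2T}} .
\]
Each pattern is thus learned at a rate inversely proportional to its slack. The slow drift $\eps\av(x_\mu\xi^\mu)$ points along the gradient of the barrier that defines $c(\kappa-\frac1{2T})$.

This calculation is not valid on the whole sphere. The variable $\Gamma$ solves a random linear equation of a type that produces power-law tails (\cite{Kesten1973}), and for some $w$ its mean is infinite. There the weights can leave the threshold in large bursts, and ordinary averaging does not apply. The proof has to cover both regimes.

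\section{Results}\label{sec:results}

\subsection{Arbitrary separable patterns}

\subsubsection{Stationary states and stability analysis}

Under random presentation, $(w(t),\mu(t))$ is a Markov process on $\B\times\{1,\dots,P\}$. Let $\mathcal I_\eps$ be its set of invariant probability measures, which is not empty.

\begin{thm}\label{thm:limit}
Fix patterns and $\kappa$ satisfying \eqref{H}, and fix any $T>0$. Put
\[
\sigma=\kappa-\frac1{2T}.
\]
Under random presentation,
\[
\lim_{\eps\downarrow0}\ \sup_{\pi\in\mathcal I_\eps}\int|w-c(\sigma)|^2\,d\pi=0 .
\]
Consequently, uniformly over initial states,
\[
\lim_{\eps\downarrow0}\ \limsup_{t\to\infty}\ \frac1t\int_0^t\E|w(t')-c(\sigma)|^2\,dt'=0 .
\]
\end{thm}

\noindent The proof is in Appendix \ref{app:limit}.

\begin{remark}
As $T\to0$, equation \eqref{eq:kkt} shows that $c(\sigma)$ tends to the unit vector along $\sum_\mu\xi^\mu$, which is the Hebb solution. This is consistent with the similarity between the Allee and Hebb rules seen in \cite{Kwessi2025}. At the other end, $c(\sigma)$ tends to the maximal-margin vector as $\sigma\uparrow\kappa_*$.
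\end{remark}

\subsubsection{Memory storage in polynomial time}

Theorem \ref{thm:limit} has no rate and concerns time averages. For long cyclic presentations we have an explicit bound at every time.

\begin{thm}\label{thm:cyclic}
Assume \eqref{H}. Let $R=\max_\mu|\xi^\mu|$, $0<\gamma\le\Delta/P$, $0<\eps\le R$, and $|w(0)|^2\le1-\eps/(8R)$. There is an absolute constant $C$ such that, under cyclic presentation, for all $t\ge0$,
\begin{equation}\label{eq:rate}
|w(t)-c(\kappa)|^2\le C\left(e^{-2\eps t/3}+\frac{\eps PTR^2}{\gamma^2}+\frac{\ln(8R/\eps)}{\gamma T}\right).
\end{equation}
In particular, let $n=R/\gamma$ and, with a large enough absolute constant $C'$, take
\[
T=\frac{C'n^3\ln(2Pn)}{R},\qquad \eps=\frac1{C'n^4PT}.
\]
Then $h_\mu(w(t))\ge\kappa+\gamma/2$ for every $\mu$ and every $t\ge C'\eps^{-1}\ln(2n)$.
\end{thm}

\noindent The proof is in Appendix \ref{app:cyclic}. The initial condition $\mathbf W=0$ is allowed.

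Without decay, every point of the threshold sphere is an equilibrium. The next statement shows that the correction of errors still comes from the Allee factor: the decay can be traded for rapidly lengthening presentations.

\begin{prop}\label{prop:nodecay}
Assume \eqref{H}, $\eps=0$ and $|w(0)|<1$. Show the patterns in turn for times $T_1,T_2,\dots$ with $T_j/(T_1+\dots+T_{j-1})\to\infty$. Then $w(t)$ converges to a unit vector all of whose margins are at least $\kappa$.
\end{prop}

\noindent This is also proved in Appendix \ref{app:cyclic}.

\subsection{Random patterns}

Now let all $u_i^\mu$ and $v^\mu$ be independent uniform signs. The $\xi^\mu$ are then independent and uniform on $\{-1,1\}^N$. ``With high probability'' refers to the patterns, as $N\to\infty$.

\subsubsection{Associative memory and noise robustness}

For $\kappa\ge0$ and a standard Gaussian $Z$, Gardner's capacity is
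\[
\alpha_G(\kappa)=\left(\E(Z+\kappa)_+^2\right)^{-1},\qquad\alpha_G(0)=2 .
\]
\citet[Theorem 3]{Shcherbina2003} proved Gardner's formula for these patterns. We use one consequence:
\begin{equation}\label{eq:ST}
\text{if } P/N\to\alpha<\alpha_G(\kappa),\text{ then }\kappa_*\ge\kappa\text{ with high probability.}
\end{equation}
For $\alpha>2$, with high probability no weight vector stores all the patterns (\cite{Cover1965}).

\begin{thm}\label{thm:gardner}
Let $P/N\to\alpha\in(0,2)$ and $w(0)=0$.
\begin{itemize}
\item[(a)] Let $\theta=1$ and fix $\kappa=\sqrt A/K\ge0$ with $\alpha<\alpha_G(\kappa)$. There are deterministic $T$, $1/\eps$ and $t_0$, bounded by a polynomial in $N$, such that with high probability cyclic presentation gives $h_\mu(w(t))>\kappa$ for all $\mu$ and all $t\ge t_0$.
\item[(b)] Let $\theta=-1$ and $K/\sqrt A\ge C_\alpha N$, where $C_\alpha$ is a large enough constant. There are deterministic $T$, $1/\eps$ and $t_0$, bounded by a polynomial in $N$, such that with high probability cyclic presentation stores all patterns at all times $t\ge t_0$.
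\item[(c)] In the setting of (a) with $\kappa>0$, fix $T\ge1/(2\kappa)$. With high probability, Theorem \ref{thm:limit} applies and the weak-decay limit under random presentation stores all patterns, with margins larger than $\kappa-1/(2T)$.
\end{itemize}
\end{thm}

\noindent The proof is in Appendix \ref{app:capacity}.

\begin{remark}
Margins control robustness to noise. Suppose that each bit of a cue is flipped independently with probability $f<1/2$. In case (a), Hoeffding's inequality bounds the probability of a wrong output by $\exp(-(1-2f)^2\kappa^2/2)$ for every pattern.
\end{remark}

\subsubsection{Temporal dynamics: a critical presentation time}

It remains to describe fixed parameters with $\sigma=\kappa-1/(2T)<0$. This covers short presentations for $\theta=1$, and every fixed $A,K,T$ for the original sign $\theta=-1$.

\begin{thm}\label{thm:sub}
Fix $\kappa\in\R$, $T>0$ and $\omega>0$. Put $\sigma=\kappa-1/(2T)$ and let $P\sim\omega N/\sqrt{2\ln N}$. Then \eqref{H} holds with high probability, and
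\[
\min_\mu h_\mu(c(\sigma))\longrightarrow\sigma+\frac1\omega\qquad\text{in probability.}
\]
Hence, if $\sigma<0$, the weak-decay limit stores all patterns with high probability when $\omega<1/|\sigma|$, and fails to do so with high probability when $\omega>1/|\sigma|$.
\end{thm}

\noindent The proof is in Appendix \ref{app:capacity}.

\begin{remark}
In the weak-decay limit, the original rule with any fixed parameters therefore exceeds the Hebb capacity by a factor of order $\sqrt{\ln N}$. For the Hebbian sign and $K<\infty$ there is a transition at $T=1/(2\kappa)$, which is $\tau K/2$ in the units of \eqref{eq:W}. With shorter presentations, errors appear at $N/(|\sigma|\sqrt{2\ln N})$ patterns. With presentations at least this long, $\alpha N$ patterns are stored for every $\alpha<\alpha_G(\sqrt A/K)$.
\end{remark}

\section{Discussion}\label{sec:disc}

The Allee factor was introduced to regulate the size of the weights. We have shown that below the threshold it also decides how much each pattern is learned, and that with weak decay the resulting weights solve an interior-point problem. The only information shared between synapses is the current value of $\|\mathbf W\|^2$. The local field acts indirectly, because it determines how fast a Hebbian update changes this norm. That is why the duration of a presentation matters. In a layer where each neuron is gated by the norm of its own weights, the equations decouple and the results apply to each neuron.

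The results have limits. They concern clamped outputs and subthreshold weights, and the original sign needs an inverted readout. Theorem \ref{thm:limit} lets $\eps\to0$ with the patterns fixed, so Theorems \ref{thm:gardner}(c) and \ref{thm:sub} take this limit before $N\to\infty$. The polynomials in Theorem \ref{thm:cyclic} have high degree. The mechanism also needs the norm to be sensed precisely near the threshold, and we do not claim that neurons do so.

Three questions seem natural. The first is how small $\eps$ must be in Theorem \ref{thm:limit} as $N$ grows. The second is how much noise in the sensed norm the mechanism tolerates. The third is what the rule learns when the patterns are not separable.

\appendix
\section*{Appendix}

\section{Two lemmas}

Let $w_*\in\B$ attain $\kappa_*$. Given $\sigma<\kappa_*$, write $c=c(\sigma)$ and
\[
s_\mu=h_\mu(c)-\sigma,\qquad H=\av\frac1{s_\mu},\qquad\Lambda=1+\sigma H .
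\]
On $\B$ we use the functions
\[
y=|w|^2,\quad a=1-y,\quad g=\varphi(y),\quad d=1-c\cdot w,\quad z=w_*\cdot w,\quad J=de^{-z}.
\]
Note that $a\le g\le a/y_0$ and $g=a+O(a^2)$. Let $X_\mu$ be the vector field $\xi^\mu-\kappa w$, and write $X_\mu F$ for the derivative of $F$ along it.

\begin{lem}\label{lem:center}
If $\kappa_*>0$ and $\sigma<\kappa_*$, the maximizer $c$ is unique, $|c|=1$, and
\begin{equation}\label{eq:kkt}
\av\frac{\xi^\mu}{s_\mu}=\Lambda c,\qquad \Lambda>0,\qquad H\le\frac1{\kappa_*-\sigma},\qquad s_\mu\ge\frac{\kappa_*-\sigma}P .
\end{equation}
Moreover, for every $w$,
\begin{equation}\label{eq:avg}
\av\frac{h_\mu(w)-\sigma}{s_\mu}=1-\Lambda d(w).
\end{equation}
\end{lem}

\begin{proof}
The objective is concave, upper semicontinuous and finite at $w_*$. It increases strictly in the direction $w_*$. Its maximizers thus form a nonempty convex subset of the unit sphere, that is, a point. The gradient there is $\Lambda c$ for some $\Lambda\ge0$, and the scalar product with $c$ identifies $\Lambda=1+\sigma H$. The scalar product with $w_*$ gives $0<\kappa_*H\le\Lambda$. This yields the bound on $H$, and $1/s_\mu\le PH$. Finally, the left side of \eqref{eq:avg} equals $\Lambda(1-d)-\sigma H$.
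\end{proof}

In particular $|w-c|^2=2d-a$, so $d>0$ on $\B\setminus\{c\}$. The first inequality below is the progress estimate of \cite{Novikoff1962}.

\begin{lem}\label{lem:descent}
Under \eqref{H}, on $\B$,
\[
X_\mu z\ge\Delta,\qquad X_\mu J\le-e^{-z}\left(h_\mu(c)-\kappa\right),\qquad -w\cdot\nabla J\le e^{-z}.
\]
\end{lem}

\begin{proof}
We have $X_\mu z=h_\mu(w_*)-\kappa z\ge\Delta$ and $X_\mu d=-(h_\mu(c)-\kappa)-\kappa d$. Condition \eqref{H} gives $\kappa+\Delta\ge0$, and the second inequality follows. For the third, $-w\cdot\nabla J=e^{-z}(1-d+dz)$ and $z\le1$.
\end{proof}

\section{Proof of Theorem \ref{thm:limit}}\label{app:limit}

Put $\rho=1/(2T)$, so that $\sigma=\kappa-\rho$. By \eqref{eq:kkt},
\begin{equation}\label{eq:rhoH}
\rho H\le\frac{\rho}{\kappa_*-\kappa+\rho}<1 .
\end{equation}
On functions $F(w,\mu)$ that are $C^1$ in $w$, the generator is
\[
\Lg F=gX_\mu F-\eps\,w\cdot\nabla F+2\rho\,(\av F-F),
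\]
and $\int\Lg F\,d\pi=0$ for $\pi\in\mathcal I_\eps$. The process is Feller on a compact space, so all limit points of its time-averaged laws are invariant. It therefore suffices to prove the first assertion. Below, $\beta$ and $C$ denote positive constants that are independent of $\eps$ and may change from line to line.

\subsection*{Step 1: a limiting measure that records the bursts}

Take any sequence $\eps\to0$ and any $\pi_\eps\in\mathcal I_\eps$. Lemma \ref{lem:descent} gives $\Lg z\ge\Delta a-\eps$, so $\int a\,d\pi_\eps\le\eps/\Delta$. Let $m_\eps$ be the $w$-marginal of the measure $\eps^{-1}(a+\eps)\pi_\eps$. Its mass lies between $1$ and $1+1/\Delta$. Pass to a subsequence along which $m_\eps\to m$ weakly, and let $\Sigma$ be the support of $m$. Since $m_\eps$ dominates the $w$-marginal of $\pi_\eps$, it suffices to prove that $\Sigma\subseteq\{c\}$.

We first record an invariance property, of a kind familiar for switched systems (\cite{Benaim2015}).

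\medskip\noindent{\bf (I)} \emph{Let $X=\av(x_\mu X_\mu)$ with constants $x_\mu\ge0$. If $w\in\Sigma$ and $|w|<1$, then the forward orbit of $X$ from $w$ stays in $\Sigma$ as long as it stays in the open ball.}

\medskip
Suppose first that $X=X_\mu$. In the open ball $X_\mu$ and $gX_\mu$ have the same orbits. Let the flow of $gX_\mu$ take $w$ to $w'$ in time $t>0$, and let $O'$ be a neighborhood of $w'$ whose closure lies in the open ball. There is a neighborhood $O$ of $w$ such that, for small $\eps$, a trajectory from $O$ is in $O'$ at time $t$ if it switches to $\mu$ early enough and does not switch again. This event has a positive probability independent of $\eps$, so $\pi_\eps(w\in O')\ge\beta\,\pi_\eps(w\in O)$. As $a$ is bounded below on $O'$, we get $m(\overline{O'})\ge\beta\, m(O)>0$. Hence $w'\in\Sigma$. A general $X$ is obtained by alternating rapidly between the fields $X_\mu$, and $\Sigma$ is closed. This proves (I).

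\subsection*{Step 2: a local maximum principle}

\noindent{\bf (II)} \emph{Let $w_0\in\B$, $r>0$ and $q\in\R$. Let $Q_\eps(w,\mu)$ be $C^1$ in $w$ and converge uniformly to $Q_0$. Assume that
\begin{itemize}
\item $\Lg Q_\eps\le-\beta(a+\eps)d+o(\eps)$, uniformly for $|w-w_0|\le r$;
\item $Q_0(w,\mu)\ge q$ for all $\mu$ and all $w\in\Sigma$ with $r/2\le|w-w_0|\le r$.
\end{itemize}
If $w\in\Sigma$, $|w-w_0|<r/2$ and $\max_\mu Q_0(w,\mu)<q$, then $w=c$.}

\medskip
To see this, let $\chi(x)=-(q-x)_+^2$, which is concave, nondecreasing and $C^1$. Let $\zeta(w)\ge0$ be smooth, equal to $1$ for $|w-w_0|\le r/2$ and to $0$ for $|w-w_0|\ge r$. By the chain rule for the flow and concavity for the jumps,
\[
\Lg\big(\zeta\chi(Q_\eps)\big)\le\zeta\chi'(Q_\eps)\Lg Q_\eps+C(a+\eps)|\nabla\zeta|\,|\chi(Q_\eps)| .
\]
Integrate against $\pi_\eps$, divide by $\eps$ and pass to the limit:
\[
\beta\int\zeta\,d(w)\min_\mu\chi'(Q_0)\,m(dw)\le C\int|\nabla\zeta|\max_\mu|\chi(Q_0)|\,m(dw)=0 .
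\]
The integrand on the left is continuous and nonnegative, so it vanishes on $\Sigma$. This proves (II).

\subsection*{Step 3: a Lyapunov function}

We build a perturbed test function in the sense of \cite{Kushner1984}. Put
\[
\delta_\mu=\xi^\mu\cdot(w-c),\qquad f_\mu=\frac{\delta_\mu}{s_\mu},\qquad
V_\eps=\frac{|w-c|^2}2+\left(\frac a2+\frac\eps{2\rho}\right)f_\mu .
\]
Then $h_\mu-\kappa=s_\mu+\delta_\mu-\rho$, and $\av f_\mu=-\Lambda d$ by \eqref{eq:avg}. Write $\approx$ for equality up to $O((a+\eps)^2)$, uniformly on $\B$. We have
\begin{equation}\label{eq:La}
\Lg a=-2g(h_\mu-\kappa y)+2\eps y\approx-2a(h_\mu-\kappa)+2\eps
\end{equation}
and $\Lg f_\mu=-2\rho(\Lambda d+f_\mu)+O(a+\eps)$. Using $(w-c)\cdot w=d-a$, we obtain
\begin{align*}
\Lg\big(|w-c|^2/2\big)&\approx a\delta_\mu-\kappa ad-\eps d,\\
\Lg\big(af_\mu/2\big)&\approx-a\delta_\mu-a\delta_\mu^2/s_\mu-\rho\Lambda ad+\eps f_\mu,\\
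\Lg\big(\eps f_\mu/(2\rho)\big)&\approx-\eps\Lambda d-\eps f_\mu .
\end{align*}
The terms $a\delta_\mu$ and $\eps f_\mu$ cancel in the sum, and
\[
\Lg V_\eps\approx-a\delta_\mu^2/s_\mu-(\kappa+\rho\Lambda)ad-(1+\Lambda)\eps d .
\]
Let $U_\eps=V_\eps e^{-z}$, so that $\Lg U_\eps=e^{-z}(\Lg V_\eps-V_\eps\Lg z)$. Since $V_\eps=d+O(a+\eps)$ and $\Lg z=O(a+\eps)$, we have $V_\eps\Lg z\approx d\,\Lg z\ge d(\Delta a-\eps)$. With $\kappa+\Delta\ge0$ and $\Lambda>0$ this gives
\begin{equation}\label{eq:LU}
\Lg U_\eps\le-\beta(a+\eps)d+C(a+\eps)^2,\qquad |U_0-J|\le C_1a
\end{equation}
for a constant $C_1>0$. The term $Ca^2$ is the contribution of the bursts, and it remains to control it.

\subsection*{Step 4: regular and singular points of the sphere}

Fix a unit vector $w_0$. Note that $a(w)\le2|w-w_0|$. Put
\[
k_\mu(p)=\rho+p\left(h_\mu(w_0)-\kappa\right),\qquad F(p)=\av\ln k_\mu(p).
\]
The function $F$ is concave, and where it is finite
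\begin{equation}\label{eq:F}
\rho\av\frac1{k_\mu(p)}=1-pF'(p).
\end{equation}
Call $w_0$ \emph{regular} if $F(1)$ is finite and $F'(1)>0$, and \emph{singular} otherwise. For $w_0=c$ we have $k_\mu(1)=s_\mu$, so $c$ is regular by \eqref{eq:rhoH}.

\medskip\noindent{\bf Case 1: $w_0$ is regular.} Choose $p\in(1,2)$ with $F(p)$ finite and $F'(p)>0$, and set $\Psi=a^p/k_\mu(p)$. By \eqref{eq:La} and \eqref{eq:F},
\[
\Lg\Psi=-2pF'(p)\,a^p+O\left(a^p|w-w_0|+\eps a^{p-1}\right).
\]
Young's inequality then gives, in a neighborhood of $w_0$ independent of $\eps$,
\begin{equation}\label{eq:Psi}
\Lg\Psi\le-\beta a^p+C\eps^p .
\end{equation}

\noindent{\bf Case 2: $w_0$ is singular.} Let $p$ maximize $F$ on $[0,1]$. Then $F'(p)\le0$ and $pF'(p)=0$. Write $k_\mu=k_\mu(p)=(1-p)\rho+p(h_\mu(w_0)-\sigma)$ and $X=\av(X_\mu/k_\mu)$. Since $w_0\ne c$, equations \eqref{eq:avg} and \eqref{eq:rhoH} give
\[
\av\frac{k_\mu}{s_\mu}=(1-p)\rho H+p\left(1-\Lambda d(w_0)\right)<1 .
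\]
By the Cauchy--Schwarz inequality, $\av(s_\mu/k_\mu)>1$. By \eqref{eq:F}, $\av(\rho/k_\mu)=1$. As $h_\mu(c)-\kappa=s_\mu-\rho$, Lemma \ref{lem:descent} gives the first of the relations
\begin{equation}\label{eq:X}
XJ\le-\beta_1\ \text{ on }\B,\qquad Xa(w_0)=-2F'(p)\ge0,
\end{equation}
where $\beta_1>0$. The second follows from $X_\mu a=-2(h_\mu-\kappa y)$.

\subsection*{Step 5: $\Sigma$ does not accumulate at $c$}

Take $w_0=c$ and $Q_\eps=U_\eps+\Psi$. Since $p<2$, the term $-\beta a^p$ in \eqref{eq:Psi} absorbs the term $Ca^2$ in \eqref{eq:LU} near $c$. Hence, for $r$ small and $|w-c|\le r$,
\[
\Lg Q_\eps\le-\beta(a+\eps)d+C\eps^p,\qquad
Q_0\ge\frac{|w-c|^2}{2e}-Ca|w-c|+\beta a^p\ge\frac{|w-c|^2}{4e}.
\]
Since $p>1$, we may apply (II) with $q=r^2/(16e)$. As $Q_0(c,\mu)=0$, some neighborhood of $c$ contains no other point of $\Sigma$. So $\Sigma'=\Sigma\setminus\{c\}$ is compact.

\subsection*{Step 6: $\Sigma'$ is empty}

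Suppose not, and let $w_0$ minimize $J$ on $\Sigma'$. By \eqref{eq:rhoH} some $s_\mu$ exceeds $\rho$, and $X_\mu J<0$ for this $\mu$. If $|w_0|<1$, then (I) contradicts minimality. So $|w_0|=1$.

If $w_0$ is singular, we claim that
\begin{equation}\label{eq:barrier}
J(w)-C_1a(w)\ge J(w_0)\qquad\text{for all }w\in\Sigma\text{ near }w_0 .
\end{equation}
This is clear when $a(w)=0$. Otherwise put $C_2=C_1/\beta_1$. By \eqref{eq:X}, $Xa\ge-1/(2C_2)$ in a neighborhood of $w_0$. If $w$ is close enough to $w_0$, the orbit of $X$ from $w$ stays in that neighborhood for a time $C_2a(w)$, and $a\ge a(w)/2>0$ along it. By (I) its endpoint lies in $\Sigma'$. By \eqref{eq:X}, $J$ has dropped by at least $C_1a(w)$. This proves \eqref{eq:barrier}.

Now let
\[
Q_\eps=U_\eps+|w-w_0|^2+M\Psi,
\]
where the last term is omitted in the singular case. For $|w-w_0|\le r$ we have $a\le2r$ and $\Lg|w-w_0|^2\le Cr(a+\eps)$. Since $d(w_0)>0$, we can fix $r<|w_0-c|$ so small that the following hold on this set:
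\begin{itemize}
\item $\Lg(U_\eps+|w-w_0|^2)\le-\beta(a+\eps)d$ for small $\eps$, by \eqref{eq:LU};
\item \eqref{eq:Psi} in the regular case, and \eqref{eq:barrier} in the singular case.
\end{itemize}
The first hypothesis of (II) then holds for every fixed $M\ge0$. In the regular case, choose $M$ so large that $M\Psi-C_1a\ge-r^2/8$ on $\B$. In both cases, for $w\in\Sigma$ with $|w-w_0|\le r$,
\[
Q_0(w,\mu)\ge J(w_0)+|w-w_0|^2-r^2/8 .
\]
So the second hypothesis holds with $q=J(w_0)+r^2/8$. But $Q_0(w_0,\mu)=J(w_0)<q$ for all $\mu$, and (II) gives $w_0=c$. This contradiction completes the proof. \qed

\section{Proofs of Theorem \ref{thm:cyclic} and Proposition \ref{prop:nodecay}}\label{app:cyclic}

\subsection*{Proof of Theorem \ref{thm:cyclic}}

Here $\sigma=\kappa$, and all implied constants are absolute. By \eqref{eq:kkt} and \eqref{H}, we have $s_\mu\ge\gamma$ and $\Lambda\ge2/3$. Also $|\kappa|\le R$ and $\gamma\le R$. Let $E$ be the sum of the last two terms in the bracket in \eqref{eq:rate}. As $|w-c|^2\le4$, we may assume that $E\le1/204$. Put $L=PT$ and $b=\eps L/\gamma$. Then
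\[
RL\ge\gamma T\ge1,\qquad \eps L\le Rb\le R^2b/\gamma\le E .
\]

At a point where $a=\eps/(8R)$ we have $y\ge7/8$ and $\dot a\ge-4Rg+2\eps y>0$. So $a\ge\eps/(8R)$ at all times. By Lemma \ref{lem:descent},
\begin{equation}\label{eq:Jdot}
\dot J\le e^{-z}\left(\eps-gs_{\mu(t)}\right).
\end{equation}
Consider one cycle $[t_1,t_1+L]$, and let $I$ be the integral of $gs_{\mu(t)}$ over it. We claim that
\begin{equation}\label{eq:cycle}
J(t_1+L)\le\left(1-\tfrac23\eps L\right)J(t_1)+O(\eps LE).
\end{equation}

\noindent{\bf Case 1: $I\ge20\eps L$.} By \eqref{eq:Jdot}, the increment of $J$ is at most $(e-20/e)\eps L\le-\frac43e\,\eps L$. Since $J\le2e$, this gives \eqref{eq:cycle}.

\medskip\noindent{\bf Case 2: $I<20\eps L$.} The integral of $g$ over the cycle is at most $20b$. The path of $w$ therefore has length at most $40Rb+\eps L\le41Rb$. At some time in the cycle $a\le g\le20b/L\le20Rb$, so $a\le102Rb\le1/2$ throughout. Thus $g=a/y$, and the equation $\dot a=-2g(h_\mu-\kappa y)+2\eps y$ gives
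\[
\frac\eps g=\frac{h_\mu(w)}y-\kappa+\frac12\frac{d}{dt}\ln a=h_\mu(w(t_1))-\kappa+\frac12\frac{d}{dt}\ln a+O(R^2b).
\]
By the inequality of arithmetic and geometric means,
\[
gs_\mu\ge2\eps-\frac\eps{s_\mu}\cdot\frac\eps g .
\]
Integrate this over the $P$ presentations. In each of them $\ln a$ changes by at most $\ln(8R/\eps)$. Using \eqref{eq:avg} and $s_\mu\ge\gamma$, we find
\[
I\ge\eps L\left(1+\Lambda d(t_1)-O(E)\right).
\]
The factor $e^{-z}$ varies by $O(Rb)$ over the cycle. So \eqref{eq:Jdot} gives
\[
J(t_1+L)-J(t_1)\le e^{-z(t_1)}(\eps L-I)+O(\eps LRb)\le-\Lambda\eps LJ(t_1)+O(\eps LE),
\]
and \eqref{eq:cycle} follows.

\medskip
Iteration gives $J(jL)\le2e\cdot e^{-2\eps jL/3}+O(E)$. Within a cycle, $J$ increases by at most $e\eps L\le eE$. Since $|w-c|^2\le2d\le2eJ$, we obtain \eqref{eq:rate}. For the stated $T$, $\eps$ and $t$, and $C'$ large, the right side of \eqref{eq:rate} is at most $1/(4n^2)$. Then $h_\mu(w)\ge h_\mu(c)-R/(2n)\ge\kappa+\gamma/2$. \qed

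\subsection*{Proof of Proposition \ref{prop:nodecay}}

By Lemma \ref{lem:descent}, $\dot z\ge\Delta g$, so $\int_0^\infty g\,dt\le2/\Delta$. Hence $w(t)$ converges to some $w_\infty$, and $|w_\infty|=1$. Moreover
\[
\frac d{dt}\ln a=-2\,\frac ga\,(h_\mu-\kappa y),\qquad 1\le\frac ga\le\frac1{y_0},
\]
so $\ln a(t)\ge-C(1+t)$ for some $C$. Suppose that $h_\mu(w_\infty)<\kappa$. During every late presentation of $\mu$, the function $\ln a$ grows at a rate of at least some $\beta>0$. If this is the $j$th presentation, then at its end
\[
0\ge\ln a\ge\beta T_j-C(1+T_1+\dots+T_{j-1}).
\]
This is impossible for large $j$. \qed

\section{Proofs of Theorems \ref{thm:gardner} and \ref{thm:sub}}\label{app:capacity}

\subsection*{Proof of Theorem \ref{thm:gardner}}

Here $R=\sqrt N$. For (a) and (c), use the continuity of $\alpha_G$ to choose $\kappa'>\kappa$ with $\alpha<\alpha_G(\kappa')$. By \eqref{eq:ST}, with high probability \eqref{H} holds and $\Delta\ge\kappa'-\kappa$. Part (a) is Theorem \ref{thm:cyclic} with $\gamma=(\kappa'-\kappa)/P$. Part (c) follows from Theorem \ref{thm:limit}, since the margins of $c(\sigma)$ exceed $\sigma\ge0$.

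For (b), choose $\kappa'>0$ with $\alpha<\alpha_G(\kappa')$, and choose $C_\alpha$ so that $|\kappa|\le\kappa'/(8P)$ for large $N$. With high probability \eqref{H} holds and $\Delta\ge\kappa'/2$. Theorem \ref{thm:cyclic} with $\gamma=\kappa'/(2P)$ gives margins of at least $\kappa'/(8P)>0$. \qed

\subsection*{Proof of Theorem \ref{thm:sub}}

We use a leave-one-out comparison, as in \cite{ElKaroui2013}. Put $\ell=\sqrt{2\ln N}$. For a set $S$ of indices, let $\Xi_S$ be the matrix with rows $\xi^\mu$, $\mu\in S$, and let $\Xi$ be the full matrix. Call $S$ \emph{good} if
\[
\|N^{-1}\Xi_S\Xi_S^T-\mathrm{Id}\|\le\eta,\qquad\eta=C\sqrt{P/N}\to0 .
\]
For a large absolute constant $C$, the full set is good with high probability (\citet[Theorem 5.39]{Vershynin2012}). All its subsets are then good too.

\medskip\noindent{\bf Step 1: centers of good sets.} Let $S$ be good. Let $\kappa_S$ be its maximal margin, $c_S$ its analytic center at margin $\sigma$, and $b_S$ the unit vector along the mean $\bar\xi_S$ of its patterns. The vector $\Xi_S^T(\Xi_S\Xi_S^T)^{-1}\mathbf 1$ has margin $1$ on each pattern of $S$, and its squared norm is at most $|S|/((1-\eta)N)$. Hence
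\[
\kappa_S\ge\sqrt{(1-\eta)N/|S|}\to\infty .
\]
In particular \eqref{H} holds, and $\Lambda=1+o(1)$ by \eqref{eq:kkt}. The optimal value of the barrier is at least $\ln(\kappa_S-\sigma)$, so Jensen's inequality gives $\bar\xi_S\cdot c_S\ge\kappa_S$. Since $|\bar\xi_S|^2\le(1+\eta)N/|S|$, we get $b_S\cdot c_S\ge1-\eta$, that is,
\begin{equation}\label{eq:hebb}
|c_S-b_S|^2\le2\eta .
\end{equation}

\noindent{\bf Step 2: removing one pattern.} Let $S_\mu$ be the set of indices other than $\mu$. Put $c^\mu=c_{S_\mu}$ if $S_\mu$ is good, and $c^\mu=0$ otherwise. This vector is independent of $\xi^\mu$. Let $Z_\mu=\xi^\mu\cdot c^\mu$.

Suppose that the full set is good. By \eqref{eq:kkt}, $c=\Xi^T\lambda$ with $\lambda_\nu=1/(\Lambda Ps_\nu)$, and $c^\mu=\Xi^T\lambda'$ with $\lambda'_\mu=0$. The concave function $P^{-1}\sum_{\nu\ne\mu}\ln(h_\nu-\sigma)$ has gradient $\Lambda(c-\lambda_\mu\xi^\mu)$ at $c$, and gradient $\Lambda'c^\mu$ at $c^\mu$ for some $\Lambda'>0$. Both points are unit vectors, so monotonicity of the gradient gives
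\[
\tfrac12(\Lambda+\Lambda')|c-c^\mu|^2\le\Lambda\lambda_\mu\,\xi^\mu\cdot(c-c^\mu).
\]
Thus $|c-c^\mu|\le2\sqrt N\lambda_\mu$, and goodness gives $|\lambda-\lambda'|\le3\lambda_\mu$. Therefore
\[
h_\mu(c)-Z_\mu=\left(\Xi\Xi^T(\lambda-\lambda')\right)_\mu=N\lambda_\mu\left(1+O(\eta)\right).
\]
Since $N/P\sim\ell/\omega$, we have, uniformly in $\mu$,
\begin{equation}\label{eq:quad}
s_\mu\left(s_\mu+\sigma-Z_\mu\right)=(1+o(1))\,\ell/\omega .
\end{equation}

\noindent{\bf Step 3: $\min_\mu Z_\mu=-(1+o(1))\ell$ in probability.} Hoeffding's inequality gives $\Pr(Z_\mu\le-\ell)\le1/N$. As $P/N\to0$, with high probability all $Z_\mu$ exceed $-\ell$.

For the other direction, let $D$ consist of the first $\lceil P/\ln N\rceil$ indices, and let $b$ be the unit vector along the sum of the remaining patterns. If $\mu\in D$ and $S_\mu$ is good, then $|b_{S_\mu}-b|=O(\sqrt{|D|/P})$. By \eqref{eq:hebb}, $|c^\mu-b|\le\eta'$ for a deterministic $\eta'\to0$. The vector $c^\mu-b$ is independent of $\xi^\mu$, so Hoeffding's inequality gives, with high probability,
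\[
\max_{\mu\in D}|Z_\mu-\xi^\mu\cdot b|\le\eta'\ell .
\]
Hoeffding's inequality and goodness also give $\max_i|b_i|=O(\sqrt{(\ln N)/N})$ with high probability.

We now use Kolmogorov's lower exponential bound (\citet[Lemma 8.1]{Ledoux1991}). It states that for each $\delta>0$, a sum of independent centered variables with total variance $1$, each bounded by $M$, exceeds $x$ with probability at least $e^{-(1+\delta)x^2/2}$, provided that $x$ is large enough and $xM$ is small enough. Fix $\delta\in(0,1)$ and condition on the patterns outside $D$. The variables $\xi^\mu\cdot b$, $\mu\in D$, are then independent, and each is below $-(1-\delta)\ell$ with probability at least $N^{-(1-\delta)}$. Since $|D|=N^{1-o(1)}$, with high probability one of them is. This completes Step 3.

\medskip\noindent{\bf Step 4: conclusion.} For $Y>0$, the positive root $s$ of $s(s+\sigma-Z)=Y$ increases with both $Z$ and $Y$. It equals $1/\omega+o(1)$ when $Z=-(1+o(1))\ell$ and $Y=(1+o(1))\ell/\omega$. By \eqref{eq:quad} and Step 3, $\min_\mu s_\mu\to1/\omega$ in probability. Since $h_\mu(c)=\sigma+s_\mu$, the theorem follows. \qed

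\end{document}
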